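\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myproperty}{Property}
\newcommand{\mb}{\mathbf}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Lin}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}

\title{THE EXCEPTIONAL INITIAL VALUES OF THE\\ INFORMATION MATRIX IN GAUSSIAN BELIEF PROPAGATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed linear estimation, the message information matrix of Gaussian belief propagation (BP) is known to converge from every positive semidefinite initial value. We determine how far this hypothesis can be relaxed. On every network, the information matrix converges to the same limit from almost every symmetric initial value, however indefinite. The exceptional initial values have Hausdorff codimension at least $\log(1/\rho)/\log(\lambda/\rho)$, where $\rho$ is the local convergence rate and $\lambda$ is the growth rate of the computation tree. We construct networks showing that this bound is asymptotically sharp at every value between $0$ and $1$. We also show that, on every scalar network with at least three nodes, the exceptional set cannot be covered by countably many smooth hypersurfaces.
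\end{abstract}

\section{Introduction}

Gaussian belief propagation (BP) \cite{Weiss} lets each node of a network estimate its own unknown vector from noisy linear measurements by exchanging means and information matrices with its neighbors. The information matrices follow a nonlinear recursion of their own. Du, Ma, Wu, Kar and Moura \cite{Du,DuJ} proved that this recursion has a unique positive definite (p.d.) fixed point, which attracts every positive semidefinite (p.s.d.) initial value. Marelli et al.\ \cite{Marelli} gave an explicit exponential rate for pairwise measurements, again from a p.s.d.\ start. For scalar Markov random fields, convergence holds under walk-summability \cite{WalkSum}, and Su and Wu \cite{Su14,Su15} enlarged the set of admissible initial values.

These results stay in a region where the update is monotone and has no singularities. Indefinite information matrices can arise, however, when a message is corrupted or is formed by subtraction from an outdated belief. The update then has poles and no longer preserves the matrix order. The fixed point equations also have further solutions, which Watanabe \cite{Watanabe} recently counted for pairwise models. One might therefore expect other attractors outside the p.s.d.\ cone.

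We show that no other behavior occurs on a set of positive measure, and we bound the size of the exceptional set from both sides. Theorem~\ref{line} determines, up to constant factors, the measure of the initial values on a line that are still far from the limit after $\ell$ iterations. Theorem~\ref{upper} deduces almost everywhere convergence and a bound on the dimension of the exceptional set. Both hold for arbitrary vector-valued networks. Theorem~\ref{every} is a lower bound for all scalar networks with at least three nodes, and Theorem~\ref{sharp} shows that the dimension bound is asymptotically sharp. To our knowledge, none of these statements was previously known for Gaussian BP.

Note that almost everywhere convergence has classical analogues for inner functions of one variable \cite{Aaronson,Doering} and for a single Riccati equation \cite{Shayman}. BP couples many matrix variables, and the degree of its iterates grows exponentially. Our main tool is an identity of Boole \cite{Boole}, which is also used in spectral theory \cite{AW}. The pole count behind Theorem~\ref{every} borrows the idea of algebraic stability from the dynamics of birational maps \cite{DF,BD}.

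\section{Computation Model}

We use the model of \cite{Du}. The network is connected and has $M\ge2$ nodes, and $\mathcal N_n$ consists of node $n$ and its neighbors. Node $n$ observes
$\mb y_n=\sum_{i\in\mathcal N_n}\mb A_{n,i}\mb x_i+\mb z_n$,
where each $\mb A_{n,i}$ has full column rank. The vectors $\mb x_i\in\mathbb R^{N_i}$ and $\mb z_n$ are independent, centered and Gaussian, with covariances $\mb W_i\succ\mb 0$ and $\mb R_n\succ\mb 0$. The network is \emph{scalar} if all $\mb x_i$ and $\mb y_n$ have dimension one.

One BP iteration consists of two half-steps. The first computes the variable-to-factor covariances, and the second computes the factor-to-variable information matrices:
\begin{align}
\mb P^{(\ell)}_{j\to n}&=\Big[\mb W_j^{-1}+\sum_{k\in\mathcal N_j\setminus n}\mb J^{(\ell-1)}_{k\to j}\Big]^{-1},\label{v2f}\\
\mb J^{(\ell)}_{n\to i}&=\mb A_{n,i}^T\Big[\mb R_n+\sum_{j\in\mathcal N_n\setminus i}\mb A_{n,j}\mb P^{(\ell)}_{j\to n}\mb A_{n,j}^T\Big]^{-1}\mb A_{n,i}.\label{f2v}
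\end{align}
Let $\mb C^{(\ell)}$ be the block diagonal matrix with blocks $\mb J^{(\ell)}_{n\to i}$, and write $\mb C^{(\ell)}=\F(\mb C^{(\ell-1)})$. Let $\Sp$ be the space of all real symmetric matrices with this block structure, equipped with the spectral norm, and let $m=\dim\Sp$. The recursion \emph{breaks down} if a bracket in (\ref{v2f}) or (\ref{f2v}) is singular.

\begin{mylemma}[{\cite[Lemma 1, Theorems 1 and 2]{Du}}]\label{known}
The map $\F$ sends p.s.d.\ matrices to p.d.\ matrices and has a unique p.d.\ fixed point $\mb C^*$. If $\mb C^{(0)}\succeq\mb 0$, then $\mb C^{(\ell)}\to\mb C^*$.
\end{mylemma}

\begin{mydef}
The exceptional set $\E\subset\Sp$ consists of the initial values from which the recursion breaks down or fails to converge to $\mb C^*$.
\end{mydef}

By Lemma~\ref{known}, an initial value lies outside $\E$ exactly when one of its iterates is defined and p.d. Hence $\E$ is closed.

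Two numbers will control the size of $\E$. Call $(a,b)$ an \emph{arc} if $b\in\mathcal N_a$. In either half-step, the message on the arc $(a,b)$ is computed from the messages on the arcs $(c,a)$ with $c\ne b$. Let $\mb B$ be the zero-one matrix with $B_{(a,b),(c,a)}=1$ for exactly these pairs, and let $\beta$ be its spectral radius. No row of $\mb B$ vanishes, so $\beta\ge1$. The first number is
$$\lambda=\beta^2,$$
the growth rate of the computation tree per iteration. The second is the spectral radius $\rho$ of the derivative $\Lin$ of $\F$ at $\mb C^*$. We write $\asymp$ for equality up to positive constant factors.

\begin{myproperty}\label{prop}
For each p.d.\ $\mb D\in\Sp$, we have $\tr\Lin^\ell(\mb D)\asymp\|\Lin^\ell\|$ uniformly in $\ell$. Moreover, $\rho<1$.
\end{myproperty}
\begin{proof}
Let $\mb S$ be the bracket in (\ref{f2v}) at the fixed point. Then
$$\Lin(\mb D)_{n\to i}=\mb A_{n,i}^T\mb S^{-1}\Big[\sum_{j\ne i}\mb A_{n,j}\mb P^*_{j\to n}\Big(\sum_{k\ne n}\mb D_{k\to j}\Big)\mb P^*_{j\to n}\mb A_{n,j}^T\Big]\mb S^{-1}\mb A_{n,i}.$$
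Thus $\Lin$ preserves order. The unit ball of $\Sp$ lies between $-c\mb D$ and $c\mb D$ for some $c$, which gives the first claim. For $\mb D=\mb C^*$, the inner sum is at most $(\mb P^*_{j\to n})^{-1}$, so the bracket is at most $\mb S-\mb R_n$. Hence $\Lin(\mb C^*)\preceq c'\mb C^*$ for some $c'<1$, and $\rho\le c'$.
\end{proof}

Finally, define
\begin{equation}\label{delta}
\delta=\frac{\log\lambda}{\log\lambda+\log(1/\rho)}\in[0,1),
\end{equation}
with $\delta=0$ if $\rho=0$.

\section{Convergence from Indefinite Initial Values}

We study the recursion along lines $\mb X+t\mb D$, where $\mb X\in\Sp$ is arbitrary and $\mb D\in\Sp$ is p.d. In this section, constants may depend on the network and on $\mb D$, but not on $\mb X$ or $\ell$. Put
$$\kappa_\ell=\Big(\max_iN_i\Big)\sum_{s=0}^{2\ell-1}\mb 1^T\mb B^s\mb 1,\qquad\text{so that}\quad \kappa_\ell^{1/\ell}\to\lambda .$$
The next lemma shows that the total residue of an iterate along a line does not depend on $\mb X$. It can therefore be estimated on the line through $\mb C^*$.

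\begin{mylemma}\label{pf}
For $\ell\ge1$, the matrix $\F^\ell(\mb X+t\mb D)$ is defined for all but at most $\kappa_\ell$ real $t$, and
\begin{equation}\label{partial}
\F^\ell(\mb X+t\mb D)=\mb U_\ell-\sum_{j=1}^{\kappa_\ell}\frac{\mb Z_j}{t-\tau_j}
\end{equation}
with real $\tau_j$ and p.s.d.\ $\mb Z_j\in\Sp$. The matrices $\mb U_\ell$ and $\overline{\mb Z}_\ell=\sum_j\mb Z_j$ do not depend on $\mb X$, and
$$\tr\overline{\mb Z}_\ell\asymp\|\Lin^\ell\|,\qquad \|\mb U_\ell-\mb C^*\|=O(\|\Lin^\ell\|).$$
\end{mylemma}
\begin{proof}
Say that a matrix function has sign $\sigma=\pm1$ and order $k$ if it is written as
$$\mb G(t)=\mb G_\infty+\sigma\mb V(t\mb I-\boldsymbol\Lambda)^{-1}\mb V^T,$$
where $\mb G_\infty\succeq\mb 0$, $\mb V$ is real, and $\boldsymbol\Lambda$ is real symmetric of size $k$. Congruences preserve sign and order. When functions of the same sign are added, their orders add. If $\mb G_\infty\succ\mb 0$, the matrix inversion lemma gives
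$$\mb G(t)^{-1}=\mb G_\infty^{-1}-\sigma\mb G_\infty^{-1}\mb V(t\mb I-\boldsymbol\Lambda')^{-1}\mb V^T\mb G_\infty^{-1},\qquad \boldsymbol\Lambda'=\boldsymbol\Lambda-\sigma\mb V^T\mb G_\infty^{-1}\mb V,$$
whenever $t$ is not an eigenvalue of $\boldsymbol\Lambda$ or $\boldsymbol\Lambda'$. So inversion reverses the sign and preserves the order.

Since $\mathcal N_j\setminus n$ is nonempty, $\mb P^{(1)}_{j\to n}$ is the inverse of a symmetric pencil with p.d.\ leading coefficient. It has sign $+1$, order $N_j$, and limit $\mb 0$ at infinity. Every later bracket has a p.d.\ limit at infinity, because it contains $\mb R_n$ or $\mb W_j^{-1}$. By induction, each later half-step reverses the sign of the messages and multiplies their vector of orders by $\mb B$. Every breakdown point is an eigenvalue of one of the matrices $\boldsymbol\Lambda$ attached to the messages, so there are at most $\kappa_\ell$ of them. Diagonalizing the last of these matrices gives (\ref{partial}).

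As $|t|\to\infty$, we have $\mb P^{(1)}_{j\to n}=t^{-1}(\sum_{k\ne n}\mb D_{k\to j})^{-1}+o(t^{-1})$. Hence $\mb U_1$ and $\overline{\mb Z}_1$ do not depend on $\mb X$. The blocks of $\mb U_1$ are $\mb A_{n,i}^T\mb R_n^{-1}\mb A_{n,i}\succ\mb 0$, so $\F^{\ell-1}$ is smooth near $\mb U_1$. The chain rule now shows that $\mb U_\ell$ and $\overline{\mb Z}_\ell$ do not depend on $\mb X$ either.

We may therefore take $\mb X=\mb C^*$. Choose $0<a<b$ such that $\mb C^*+t\mb D\succ\mb 0$ for $|t|<a$, and $\F(\mb C^*+t\mb D)$ is defined and p.d.\ for $|t|>b$. By Lemma~\ref{known}, no iterate has a pole in these ranges. Thus $a\le|\tau_j|\le b$ whenever $\mb Z_j\ne\mb 0$. The value and the derivative of (\ref{partial}) at $t=0$ give
$$\mb C^*-\mb U_\ell=\sum_j\mb Z_j/\tau_j,\qquad \Lin^\ell(\mb D)=\sum_j\mb Z_j/\tau_j^2 .$$
Both estimates follow from Property~\ref{prop}.
\end{proof}

We now use Boole's identity \cite{Boole}. If $f(t)=\sum_{j=1}^k w_j/(t-\tau_j)$ with $w_j\ge0$ and real $\tau_j$, and $\epsilon>0$, then $\{t:|f(t)|>\epsilon\}$ is a union of at most $2k$ intervals of total length exactly $2\sum_jw_j/\epsilon$.

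\begin{mytheorem}\label{line}
There are constants $c_1,c_2,c_3>0$ such that, for all $\mb X\in\Sp$, $\ell\ge1$ and $\epsilon>c_3\|\Lin^\ell\|$,
$$\frac{c_1\|\Lin^\ell\|}{\epsilon}\le\operatorname{Leb}\big\{t:\|\F^\ell(\mb X+t\mb D)-\mb C^*\|>\epsilon\big\}\le\frac{c_2\|\Lin^\ell\|}{\epsilon}.$$
Moreover, this set is covered by at most $2m\kappa_\ell$ intervals of total length at most $c_2\|\Lin^\ell\|/\epsilon$.
\end{mytheorem}
\begin{proof}
Choose a basis $\mb H_1=\mb I,\mb H_2,\dots,\mb H_m$ of $\Sp$ consisting of p.s.d.\ matrices. Then $\|\mb Y\|_*=\max_i|\tr\mb H_i\mb Y|$ is a norm on $\Sp$. Since $\tr\mb H_i\mb Z_j\ge0$, Boole's identity applies to each function $\tr\mb H_i(\mb U_\ell-\F^\ell(\mb X+t\mb D))$. For every $\epsilon'>0$, the set where $\|\mb U_\ell-\F^\ell(\mb X+t\mb D)\|_*>\epsilon'$ therefore has measure at least $2\tr\overline{\mb Z}_\ell/\epsilon'$. It is also covered by $2m\kappa_\ell$ intervals of total length $2\sum_i\tr(\mb H_i\overline{\mb Z}_\ell)/\epsilon'$. By Lemma~\ref{pf}, both quantities are $\asymp\|\Lin^\ell\|/\epsilon'$, and $\|\mb U_\ell-\mb C^*\|\le\epsilon/2$ if $c_3$ is large. The equivalence of the two norms completes the proof.
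\end{proof}

Theorem~\ref{line} has a direct operational meaning. Take any symmetric initial value and add $t\mb I$, with $t$ uniform on an arbitrarily short interval $[0,\sigma]$. After $\ell$ iterations, the error exceeds $\epsilon>c_3\|\Lin^\ell\|$ with probability at most $c_2\|\Lin^\ell\|/(\sigma\epsilon)$, whatever the initial value was. We next pass from lines to the whole space. We write $\dim_H$ for Hausdorff dimension.

\begin{mytheorem}\label{upper}
For every network,
$$\dim_H\E\le m-1+\delta<m .$$
In particular, $\mb C^{(\ell)}\to\mb C^*$ on an open set of initial values of full Lebesgue measure. Furthermore, $\dim_H\{t:\mb X+t\mb D\in\E\}\le\delta$ for every $\mb X\in\Sp$ and every p.d.\ $\mb D\in\Sp$.
\end{mytheorem}
\begin{proof}
Fix $\lambda'>\lambda$ and $\rho<\rho'<1$, and define $\delta'$ from them as in (\ref{delta}). Let $T_\ell(\mb X)$ be the set of $t$ for which $\F^\ell(\mb X+t\mb D)$ is undefined or not p.d. It contains every exceptional $t$. Apply Lemma~\ref{pf}, and Theorem~\ref{line} with $\epsilon$ equal to half the least eigenvalue of $\mb C^*$. For large $\ell$, they cover $T_\ell(\mb X)$ by $O((\lambda')^\ell)$ intervals of total length $O((\rho')^\ell)$. Put $\Delta=(\rho'/\lambda')^\ell$. The closed $\Delta$-neighborhood of $T_\ell(\mb X)$ is then covered by $O((\lambda')^\ell)=O(\Delta^{-\delta'})$ intervals of length $\Delta$, uniformly in $\mb X$. Letting $\ell\to\infty$ and then $\delta'\to\delta$ proves the statement about lines.

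Now take $\mb D=\mb I$. We claim that
\begin{equation}\label{ball}
[t-\Delta,t+\Delta]\cap T_\ell(\mb X)=\emptyset\ \text{ and }\ \|\mb Y-\mb X-t\mb I\|\le\Delta\quad\Longrightarrow\quad\mb Y\notin\E .
\end{equation}
The matrix $\mb Y$ lies, in the matrix order, between the endpoints $\mb X+(t\pm\Delta)\mb I$ of a segment along which the first $\ell$ iterations are defined. We show by induction over these $2\ell$ half-steps that each message produced by $\mb Y$ is defined and lies between those produced by the endpoints, with the same orientation for all messages of a half-step.

Consider a bracket to be inverted. By induction, its value for $\mb Y$ lies in the order interval between its two endpoint values. These two values have the same inertia, since the bracket is continuous and nonsingular along the segment. By monotonicity of eigenvalues, every matrix in the order interval is nonsingular. The interval is convex, so the formula $d(\mb G^{-1})=-\mb G^{-1}(d\mb G)\mb G^{-1}$ shows that inversion reverses order on it. This completes the induction. Thus $\F^\ell(\mb Y)$ lies between two p.d.\ matrices, which proves (\ref{ball}).

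Cover a bounded part of the hyperplane $\tr\mb X=0$ by $O(\Delta^{1-m})$ balls of radius $\Delta$. If $\mb X'$ is in the ball centered at $\mb X$ and $\mb X'+t\mb I\in\E$, then (\ref{ball}) places $t$ within $\Delta$ of $T_\ell(\mb X)$. Each bounded part of $\E$ is therefore covered by $O(\Delta^{1-m-\delta'})$ sets of diameter $O(\Delta)$, and the theorem follows.
\end{proof}

A run started outside $\E$ becomes a p.d.\ run after finitely many iterations. Asymptotic results proved for all p.s.d.\ initial values therefore extend to almost every symmetric initial value.

\section{Lower Bounds on the Exceptional Set}

We now ask whether Theorem~\ref{upper} can be improved. Scalar networks suffice for this purpose. For these, $m$ is the number of arcs. Put $q^{2\ell}_{ni}=J^{(\ell)}_{n\to i}$ and $q^{2\ell-1}_{jn}=A_{n,j}^2P^{(\ell)}_{j\to n}$. Both half-steps then take the form
\begin{equation}\label{scalar}
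q^s_{ab}=\frac{w^s_{ab}}{g^s_{ab}},\qquad g^s_{ab}=r^s_a+(\mb Bq^{s-1})_{ab},
\end{equation}
where $(w^s_{ab},r^s_a)$ equals $(A_{b,a}^2,W_a^{-1})$ for odd $s$ and $(A_{a,b}^2,R_a)$ for even $s$. All these constants are positive.

If $M=2$, each message is a M\"obius function of a single initial entry, and $\E$ is a countable union of hyperplanes. The next theorem shows that no larger scalar network behaves in this way.

\begin{mytheorem}\label{every}
Consider any scalar network with $M\ge3$ and any p.d.\ $\mb D\in\Sp$. For almost every $\mb X\in\Sp$, the line $\mb X+t\mb D$ contains uncountably many initial values from which the recursion never breaks down and does not converge to $\mb C^*$. Hence $\E$ is not contained in a countable union of smooth hypersurfaces.
\end{mytheorem}
\begin{proof}
Let $d_a=|\mathcal N_a|\ge2$. The matrix $\mb B$ maps the entries on arcs entering $a$ to those on arcs leaving $a$ by the block $\mb 1\mb 1^T-\mb I$ of size $d_a$. So $\mb B$ is invertible. Dividing row $(a,b)$ by $d_a-1$ makes it doubly stochastic. As in \cite{AHL}, Jensen's inequality for the resulting stationary walk gives $\mb 1^T\mb B^s\mb 1\ge m\prod_{(a,b)}(d_a-1)^{s/m}$. Some $d_a$ is at least $3$, so $\beta>1$.

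We first show that poles of different messages do not coincide. Regard each $q^s_e$ as a rational function of $q^0\in\mathbb C^m$, in lowest terms. Suppose that an irreducible hypersurface $\Sigma$ lies in the polar set of $q^k_e$, and take $k$ minimal. Near a generic point of $\Sigma$, the vectors $q^0,\dots,q^{k-1}$ are holomorphic, so by (\ref{scalar}) no entry of $g^1,\dots,g^{k-1}$ vanishes. The map $q^0\mapsto g^k$ is there a composition of invertible affine maps and entrywise reciprocals. Hence $g^k$ is a local coordinate system, in which $\Sigma$ is the hyperplane $g^k_e=0$.

Consider a point of this hyperplane whose other coordinates are positive. As functions of $g^k$, the messages $q^k_f$ with $f\ne e$ are regular at this point. Each $q^{k+1}_f$ is regular too, with value zero if it depends on $q^k_e$ and a positive value otherwise. All later messages are then regular there as well. A rational function that is regular at one point of a hyperplane is regular at its generic point. Thus $\Sigma$ is polar for no message other than $q^k_e$. Any two distinct messages therefore have coprime denominators, and the real common zeros of these form a set of dimension at most $m-2$. For almost every $\mb X$, the line $\mb X+t\mb D$ avoids all these countably many sets. Fix such a line.

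For an interval $T$, let $n^s_e(T)$ be the number of poles of $q^s_e(t)$ in $T$, so that $n^1(\mathbb R)=\mb 1$. By the proof of Lemma~\ref{pf}, for $s\ge1$ the function $g^{s+1}_e(t)$ is a positive constant plus simple fractions whose residues all have one sign. Its zeros interlace its poles and are equal to them in number. By the choice of the line, it has exactly $(\mb Bn^s(T))_e$ poles in $T$. Its zeros are the poles of $q^{s+1}_e$, so
$$|n^{s+1}_e(T)-(\mb Bn^s(T))_e|\le1,\qquad n^{s+1}(\mathbb R)=\mb Bn^s(\mathbb R).$$
Choose $\mb v\ge\mb 0$ with $\mb v^T\mb B=\beta\mb v^T$ and $\mb v^T\mb 1=1$. Then $\nu_s(T)=\beta^{1-s}\mb v^Tn^s(T)$ defines a probability measure. Its atoms have mass at most $\beta^{1-s}$, and $|\nu_{s+1}(T)-\nu_s(T)|\le\beta^{-s}$. The distribution functions thus converge uniformly to that of a probability measure $\nu$ without atoms, whose support is uncountable.

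Since $\E$ is closed, each nonexceptional $t$ has a neighborhood that contains no pole of any message. So the support of $\nu$ consists of exceptional values. Only countably many of them are breakdown points, by Lemma~\ref{pf}. The last claim follows because, by Sard's theorem, a smooth hypersurface meets almost every line of a given direction in a countable set.
\end{proof}

We now show that the dimension of $\E$ can be as large as Theorem~\ref{upper} allows.

\begin{mytheorem}\label{sharp}
There is an absolute constant $\alpha_0>0$ with the following property. For every integer $K\ge3$ and every $0<\gamma\le\alpha_0/K$, there is a scalar network with $\lambda=(2K)^2$ and $\rho\le(5K\gamma)^2$ for which
\begin{equation}\label{twosided}
\frac{\log(K-1)}{\log(30/\gamma)}\le\dim_H\E-(m-1)\le\delta\le\frac{\log(2K)}{\log(0.4/\gamma)} .
\end{equation}
The lower bound already holds for the set of initial values whose iterates are all defined, remain bounded, and have no limit.
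\end{mytheorem}

In the construction, a localized group of negative messages travels forever through a network that is otherwise close to its fixed point. At each half-step, the initial value can steer it in any of $K-1$ directions.

\begin{proof}
Put $\alpha=K\gamma$. All $O(\cdot)$ constants below are absolute, and all inequalities hold once $\alpha_0$ is small enough.

\smallskip\noindent\emph{The network.}
Let $\eta=\gamma^4$ and $h=\lceil\log_2(1/\eta)\rceil$. Let $\Gamma$ be a finite connected $K$-regular graph of girth at least $2h+10$ whose edges are properly colored with $1,\dots,K$. Such a graph exists: the free product of $K$ groups of order two is residually finite, and we take the Cayley graph of a suitable finite quotient. Replace each vertex of $\Gamma$ by a \emph{pair} of nodes, and each edge by the four links between the two pairs. Arcs inherit the colors, and the arcs $(a,a)$ receive color $0$. Define
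$$\xi_0=\gamma^2,\qquad \xi_k=\gamma(1+k/K)\ \ (1\le k\le K),\qquad w_k=\xi_k(1-\xi_k),\qquad r=1-\xi_0-2\sum_{k=1}^K\xi_k .$$
Then $w_k\le2\gamma$ and $r=1-O(\alpha)$. Set $A_{a,b}=\sqrt{w_k}$ on arcs of color $k$, and $R_a=W_a^{-1}=r$. On an arc $(b,c)$ of color $k$, the recursion (\ref{scalar}) reads
\begin{equation}\label{rec}
q^{s+1}_{bc}=\frac{w_k}{p^s_b-q^s_{cb}},\qquad p^s_b=r+\sum_{a\in\mathcal N_b}q^s_{ab}.
\end{equation}
The vector $q^*$ with entry $\xi_k$ on each arc of color $k$ has $p_b=1$ for all $b$ and is fixed by (\ref{rec}). It is therefore $\mb C^*$.

All row sums of $\mb B$ equal $2K$, so $\lambda=(2K)^2$. The derivative of a half-step at $q^*$ is $-\boldsymbol\Theta\mb B$, where $\boldsymbol\Theta$ is diagonal with entries $\xi_k/(1-\xi_k)\le2.5\gamma$. Hence $\rho\le(5K\gamma)^2$. With Theorem~\ref{upper}, this gives the last two inequalities in (\ref{twosided}).

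\smallskip\noindent\emph{The initial values and the inductive conditions.}
Consider non-backtracking paths $u_{-1},u_0,u_1,\dots$ in $\Gamma$ whose first three vertices are fixed. The \emph{children} of $u_s$ are its $K-1$ neighbors other than $u_{s-1}$. Its \emph{grandchildren} are their neighbors other than $u_s$. Let $\mb D$ have entry $1$ on the four arcs from $u_0$ to $u_1$ and entry $\eta/2$ elsewhere. Fix any $\mb X$ with $\|\mb X-\mb C^*\|<\eta/2$, and start from $\mb X+t\mb D$ with $t\in[-0.6,-0.4]$.

Call a message \emph{quiet} if its modulus is at most $20\gamma$. Let $\Omega=[-3\gamma,-\gamma/2]$, and let $\pi_s$ be the value of $p^s$ at a designated node of $u_{s+1}$. We shall maintain two conditions.
\begin{itemize}
\item[$(Q_s)$] At time $s$, the messages from $u_s$ to its children lie in $[-0.85,20\gamma]$. The messages from the other neighbors of $u_{s-1}$ to nodes outside $u_{s-1}$ have modulus at most $50\alpha$. All remaining messages are quiet.
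\item[$(P_s)$] We have $\pi_s\in\Omega$, and the two values of $p^s$ on $u_{s+1}$ differ by at most $10\gamma^3$. On the other children of $u_s$, we have $|p^s_b|\ge1/(20K)$.
\end{itemize}
Initially, $p^0$ is within $\gamma^3$ of $1+2t$ on $u_1$ and within $\gamma^3$ of $1$ elsewhere. So $(Q_0)$ and $(P_0)$ hold on a closed interval of $t$ that $\pi_0$ maps onto $\Omega$.

\smallskip\noindent\emph{Step 1: If $(Q_0),\dots,(Q_s)$ hold, every message sent at time $s$ by a child or grandchild $v$ of $u_s$ is within $\eta$ of its value in $q^*$.}

For $0\le j\le\min(h,s)$, let $e_j$ be the largest deviation from $q^*$ among the messages sent at time $s-j$ by pairs within distance $j$ of $v$. These messages are quiet. Indeed, only neighbors of $u_{s-j-1}$ send nonquiet messages at that time, and the girth puts $u_{s-j-1}$ at distance at least $j+2$ from $v$. A denominator formed from quiet messages is at least $1/2$. Hence, for $j<\min(h,s)$,
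$$e_j\le 4\cdot2\gamma\cdot2K\,e_{j+1}\le e_{j+1}/2 .$$
If $s\le h$, then $e_s\le\eta$, since $u_0$ is at distance more than $s$ from $v$. If $s>h$, then $e_h\le1$. In both cases $e_0\le\eta$.

\smallskip\noindent\emph{Step 2: If $(Q_0),\dots,(Q_s)$ and $(P_s)$ hold, then $q^{s+1}$ is defined and $(Q_{s+1})$ holds.}

Let $g=p^s_b-q^s_{cb}$ be the denominator on an arc $(b,c)$ of color $k$. By the girth condition, a node in a child of $u_s$ receives only quiet messages, apart from the two from $u_s$. There are four cases.
\begin{itemize}
\item[(a)] The node $b$ is not in a child of $u_s$. It receives at most two nonquiet messages, each of modulus at most $50\alpha$. So $g=1+O(\alpha)$, and the new message is quiet.
\item[(b)] The node $b$ is in a child of $u_s$, and $c\in u_s$. Only one of the two messages from $u_s$ enters $g$. So $g\ge0.15-O(\alpha)\ge0.1$, and the new message is quiet.
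\item[(c)] The node $b$ is in a child of $u_s$ other than $u_{s+1}$, and $c\notin u_s$. Then $|g|\ge1/(20K)-20\gamma\ge1/(25K)$, and the new message has modulus at most $50\alpha$.
\item[(d)] The node $b$ is in $u_{s+1}$, and $c\notin u_s$. Step 1 and $(P_s)$ give $g=\pi_s-\xi_k+O(\gamma^3)$. If $k=0$, then $|g|\ge0.4\gamma$ and the new message is quiet. If $k\ge1$, then $|g|\ge\gamma$. Since $\xi_k/(\xi_k+|\pi_s|)\in[1/4,4/5]$, we get
\begin{equation}\label{front}
q^{s+1}_{bc}=\frac{w_k}{\pi_s-\xi_k}+O(\gamma^2)\in[-0.85,-0.2].
\end{equation}
\end{itemize}
Together these give $(Q_{s+1})$.

\smallskip\noindent\emph{Step 3: Any child of $u_{s+1}$ can be selected as $u_{s+2}$.}

Keep the hypotheses of Step 2. Let $\{c,c'\}$ be the child of $u_{s+1}$ reached along color $k$. By Step 1 at time $s+1$, each message into $c$ that does not come from $u_{s+1}$ is within $\eta$ of its fixed value. With (\ref{front}), this gives
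\begin{equation}\label{mobius}
p^{s+1}_c=\varphi_k(\pi_s)+O(\gamma^2),\qquad
\varphi_k(\pi)=1-2\xi_k+\frac{2w_k}{\pi-\xi_k}=(1-2\xi_k)\frac{\pi-\zeta_k}{\pi-\xi_k},
\end{equation}
where $\zeta_k=-\xi_k/(1-2\xi_k)$. For $b\in u_{s+1}$, the denominators on $(b,c)$ and $(b,c')$ differ by at most $2\eta$, by Step 1 at time $s$. The two messages thus differ by at most $2\gamma\cdot2\eta/\gamma^2=4\gamma^3$. Therefore
\begin{equation}\label{twins}
|p^{s+1}_c-p^{s+1}_{c'}|\le8\gamma^3+4K\eta\le10\gamma^3 .
\end{equation}

The points $\zeta_1,\dots,\zeta_K$ lie in $[-2.5\gamma,-\gamma]$ and are at least $\gamma/K$ apart. On $\Omega$ we have $|\varphi_k(\pi)|\ge|\pi-\zeta_k|/(6\gamma)$. Suppose that $u_{s+2}$ is the child of color $k$ and that $\pi_{s+1}\in\Omega$. Then $|\varphi_k(\pi_s)|\le4\gamma$, so $|\pi_s-\zeta_k|\le24\gamma^2\le\gamma/(2K)$. It follows that $|\varphi_j(\pi_s)|\ge1/(12K)$ for all $j\ne k$. By (\ref{mobius}) and (\ref{twins}), the single condition $\pi_{s+1}\in\Omega$ therefore implies all of $(P_{s+1})$.

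Now let $T$ be a closed interval of $t$ on which $(Q_j)$ and $(P_j)$ hold for all $j\le s$, and which $\pi_s$ maps onto $\Omega$. At the two ends of $\Omega$, the function $\varphi_k$ has opposite signs and modulus at least $1/12$. For each choice of $u_{s+2}$, the range of the continuous function $\pi_{s+1}$ on $T$ thus contains $\Omega$. So some closed subinterval of $T$ is mapped exactly onto $\Omega$, and the induction continues there. We obtain a nested family with $(K-1)^s$ intervals at level $s$.

\smallskip\noindent\emph{Step 4: The intervals are well separated.}

Let $L_s=\max_c\sum_b|dq^s_{bc}/dt|$, so that $L_0\le3$. By (\ref{rec}), $|dq^{s+1}_{bc}/dt|\le(w_k/g^2)L_s$. In cases (a) and (b), $w_k/g^2\le200\gamma$. In cases (c) and (d), $|g|\ge0.4\gamma$, so $w_k/g^2\le12.5/\gamma$. By the girth condition, at most two arcs entering a given node fall under (c) or (d). Throughout a level-$s$ interval, we therefore have
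$$L_{s+1}\le\big(25/\gamma+O(\alpha)\big)L_s\le\mu L_s\le3\mu^{s+1},\qquad \mu=30/\gamma .$$
Take $t$ and $t'$ in two different level-$(s+1)$ subintervals of this interval. Let $c$ be the designated node of the pair $u_{s+2}$ selected by $t$. By $(P_{s+1})$, we have $|p^{s+1}_c(t)|\le3\gamma$ and $|p^{s+1}_c(t')|\ge1/(20K)$. Hence $|t-t'|\ge\mu^{-s-1}/(120K)$. Consequently, any two distinct intervals of level $s$ are at least $\mu^{-s}/(120K)$ apart.

\smallskip\noindent\emph{Step 5: Dimension.}

Let $T_\infty$ be the set of $t$ lying in an interval of every level. It carries a probability measure giving mass $(K-1)^{-s}$ to each level-$s$ interval. A set of diameter less than $\mu^{-s}/(120K)$ meets at most one such interval. The mass distribution principle gives
$$\dim_HT_\infty\ge d_0:=\log(K-1)/\log\mu .$$
For $t\in T_\infty$, all iterates are defined and bounded. They have no limit: for $s\ge1$, the messages from $u_s$ to its children are at most $-0.2$ at time $s$ by (\ref{front}), and have modulus at most $50\alpha$ at time $s+2$ by $(Q_{s+2})$.

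Let $\E'\subset\E$ be the set of all initial values whose iterates are defined, bounded and without a limit. Since $\mb X$ ranges over an open ball, $\E'$ meets an open family of lines parallel to $\mb D$ in sets of dimension at least $d_0$. Let $\Pi$ be a linear map of $\Sp$ onto $\mathbb R^{m-1}$ with kernel $\mathbb R\mb D$. The slicing inequality for Hausdorff measures \cite[Theorem 7.7]{Mattila} states that, for $d\ge0$,
$$\int^*\mathcal H^{d}(\E'\cap\Pi^{-1}y)\,dy\le \mathrm{const}\cdot\mathcal H^{m-1+d}(\E').$$
The left side is infinite for $d<d_0$. Hence $\dim_H\E'\ge m-1+d_0$, which is the first inequality in (\ref{twosided}).
\end{proof}

Theorem~\ref{sharp} limits improvements of Theorem~\ref{upper} in two ways. First, fix $\theta\in(0,1)$, take $\gamma=K^{-1/\theta}$, and let $K\to\infty$. Both ends of (\ref{twosided}) tend to $\theta$, so
$$\delta\to\theta\qquad\text{and}\qquad\dim_H\E-(m-1)\to\theta .$$
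The exponent (\ref{delta}) is thus asymptotically attained at every value in $(0,1)$.

Second, fix any $0<\alpha\le\alpha_0$ and take $\gamma=\alpha/K$. Then $\rho\le25\alpha^2$, while the codimension of $\E$ is $\Theta(1/\log K)$ as $K\to\infty$. The exceptional set can therefore have nearly full dimension even when BP converges arbitrarily fast from p.s.d.\ initial values.

\section{Conclusion}

The information matrix of Gaussian BP reaches its positive definite limit from almost every symmetric initial value. The remaining initial values have codimension at least $\log(1/\rho)/\log(\lambda/\rho)$, and this bound is asymptotically sharp over its whole range. On every scalar network with three or more nodes, they cannot be covered by countably many smooth hypersurfaces. We have not determined the exact dimension of $\E$ for an individual network with three or more nodes, nor whether it exceeds $m-1$ for every such scalar network.

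\end{document}
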